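# Large-Margin Classification with Bandit Feedback: The Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner predicts one of $k$ labels online and is told only whether it was right. It competes with the best linear classifier of norm at most $D$, which pays for every example that it does not classify with margin $1$. How large must the regret be after $T$ rounds? Is it $O(\sqrt T)$ for fixed $k$ and $D$, whatever the dimension?

We prove that the optimal dimension-free regret is
$$\Theta\Big(D\sqrt{kT\log_k(T/D^2)}\Big)$$
for every $k\ge3$, every $D$ above an absolute constant, and every $T\ge kD^2$. This refutes the $O(\sqrt T)$ conjecture of Kakade, Shalev-Shwartz and Tewari ['08] in the form stated by Daniely and Helbertal ['13], even for i.i.d. examples. The hard classifiers come from algebraic curves with many rational points.

The upper bound improves that of Daniely and Helbertal by a factor of at least order $\sqrt{\log k}$. It follows from a regret bound of $O(\sqrt{kT\log_kN})$ for classification with $N$ experts.

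## 1 Introduction

Multiclass linear classification with bandit feedback was introduced in the Banditron paper [KST08]. As with the Perceptron, the aim is a guarantee that depends on the margin and not on the dimension. We consider the agnostic version of the problem, with no restriction on running time, and determine its minimax regret up to absolute constants.

### 1.1 Main questions and results

Instances lie in the Euclidean unit ball, and each has one correct label out of $k$. A matrix $W$ makes a *margin error* on $(x,y)$ unless $(Wx)_y\ge 1+\max_{y'\ne y}(Wx)_{y'}$. The regret of a learner is its expected number of mistakes minus the least number of margin errors of a matrix with $\|W\|_F\le D$. Let $\mathsf{Reg}(k,D,T)$ be the optimal regret over $T$ rounds, in the worst case over the dimension. We take $k\geq 3$, since with two labels the feedback reveals the label.

#### 1.1.1 Linear classifiers

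Daniely and Helbertal [DH13] proved that $\mathsf{Reg}(k,D,T)\le4D\sqrt{kT\log(kT)}$. They state the conjecture, which they attribute to [KST08], that the regret is $O(\sqrt T)$ for fixed $k$ and $D$. Their bound confirms it up to a factor of $\sqrt{\log T}$.

> **Does a fixed margin allow $O(\sqrt T)$ regret under bandit feedback?**

It does not. A logarithm is necessary, and its correct base is $k$.

**Theorem 1.1 (Optimal regret).** *There is an absolute constant $D_0$ such that for all $k\ge3$, $D\ge D_0$ and $T\ge kD^2$,*
$$\mathsf{Reg}(k,D,T)=\Theta\Big(D\sqrt{kT\log_k(T/D^2)}\Big).$$
*The upper bound holds for all $D\ge1$. The lower bound holds for i.i.d. examples in dimension $O(D^2\log(T/D^2))$.*

Thus the regret is $\Theta(\sqrt{T\log T})$ for fixed $k$ and $D\ge D_0$. It is $\Theta(D\sqrt{kT})$ as long as $T/D^2$ is polynomial in $k$, and at $T=kD^2$ it is linear in $T$. Our value of $D_0$ is enormous, and we have not tried to reduce it.

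| | [DH13] | This paper |
|---|---|---|
| Upper bound | $4D\sqrt{kT\log(kT)}$ | $9D\sqrt{kT\log_k(T/D^2)}$ |
| Lower bound | $\Omega(D\sqrt{kT})$ | $\Omega\big(D\sqrt{kT\log_k(T/D^2)}\big)$ |

*Table 1. Regret against margin errors. The model of [DH13] allows several correct labels per round. Our lower bound therefore holds there too, while our upper bound uses that there is only one.*

**Remark (The benchmark and the dimension).** The analysis in [KST08] compares mistakes with the hinge loss, a more forgiving benchmark against which $O(\sqrt T)$ is achievable [Hoe20]. Theorem 1.1 concerns margin errors, as in [DH13]. The conjecture must also be read uniformly in the dimension, since in any fixed dimension it follows from a covering argument (Section 6.2).

#### 1.1.2 General classes

Daniely and Helbertal also conjectured regret $O(\sqrt{kLT})$ for every class of Littlestone dimension $L$. Their motivating question was the following.

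> **By what factor can bandit feedback increase the optimal regret?**

Our bounds answer it for the single-label problem.

**Corollary 1.2 (Littlestone classes).** *There is an absolute constant $L_0$ such that for $k\ge3$, integer $L\ge L_0$ and $T\ge kL$, the largest optimal bandit regret of a class of Littlestone dimension at most $L$ is*
$$\Theta\Big(\sqrt{kLT\log_k(T/L)}\Big).$$
*For $T\ge kL_0$, the largest ratio of bandit regret to full-information regret, over classes of positive Littlestone dimension, is $\Theta(\sqrt{k\log_kT})$.*

### 1.2 Bounds for classification with expert advice

The upper bounds rest on the following result.

**Theorem 1.3 (Experts).** *For $k\ge3$ labels and $N\ge2$ experts, some bandit learner makes in expectation at most $2\sqrt{3kT\log_kN}$ more mistakes than the best expert.*

For arbitrary rewards and an adaptive adversary, the optimal regret is of order $\sqrt{kT\log(N/k)}$ [CIM25]. The saving in Theorem 1.3 is possible because only one label is rewarded.

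### 1.3 Technical overview

For the upper bound we run Exp4 with an exploration rate that is smaller than the customary one by a factor of $\ln k$. One correct guess may then multiply a weight by $k$. With a single correct label, the total cost of these large updates is no more than the order of the cost of exploration.

The lower bound has two ingredients:

1. A bound on the cost of searching for a hidden element with noisy tests that overlap little.
2. A large family of such tests that is realized with constant margin.

#### 1.3.1 The idea of Item (1)

The adversary hides a label $a\ne0$ and a key $\omega$. Each instance specifies a set containing a $\rho$ fraction of the keys. If the set contains $\omega$, the best prediction is $a$. Otherwise it is $0$. Predicting $0$ reveals nothing about $(a,\omega)$, and a learner that always does so has regret of order $\rho T$.

A nonzero prediction hits the hidden pair with probability about $\rho/k$. Each hit multiplies the likelihood of that pair by at most $k$. We show that if any two sets overlap in at most a $\delta$ fraction of their elements, then the chance of a hit barely improves during the first $b\approx\log_k(1/\delta)$ hits. Searching therefore costs about $kb/\rho$. When $\delta=\rho^{\Omega(1)}$, balancing the two costs gives $\sqrt{kT\log_kT}$.

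#### 1.3.2 The idea of Item (2)

Hyperplanes $v'=v+\sum_iw_iu_i$ over a large integral domain have small overlaps. If the entries are polynomials, the equation can be checked at a random point. The acceptance probability of this check is an inner product of two vectors whose norms depend only on the size of the base field and the number of terms.

With ordinary polynomials, the field must grow with the degree, so $D$ would grow with $T$. We use functions on a curve with many rational points instead. The field then stays fixed while $\rho$ and $\delta$ tend to zero.

### 1.4 Related work

#### 1.4.1 Linear classification

Regret close to $\sqrt T$ against convex surrogate losses is obtained efficiently in [BOZ17, FKLMS18, Hoe20]. Foster and Krishnamurthy [FK18] prove margin bounds for general contextual bandits. The closest work to ours is [DH13]. We use its reduction to expert advice, which goes back to [BPS09, DSBS15].

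#### 1.4.2 Finite classes and Littlestone classes

Exp4 is due to [ACFS02]. For single-label classification with $N$ hypotheses, Erez et al. [ECKMM24] show that the regret is $\tilde\Theta(\min\{N+\sqrt T,\sqrt{kT\log N}\})$, leaving logarithmic factors open. Like their lower bound, ours uses an uninformative default label from which it rarely pays to deviate.

Filmus et al. [FHMM24] prove that the optimal randomized mistake bound with a perfect expert is $\Theta(k\log_kN)$. Theorem 1.3 is a regret counterpart of that bound. It shares the accounting in which one correct guess is worth a factor polynomial in $k$. Long [Lon20] used linear functions over finite fields to prove realizable lower bounds for deterministic bandit learners.

With full information there is no logarithm. A class of Littlestone dimension $L\le T$ has optimal regret $\Theta(\sqrt{LT})$, by [ABD+21] for two labels and by [AB26] for arbitrary label sets.

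#### 1.4.3 Margins and communication

The passage from a randomized protocol to a large-margin embedding is standard [LS09]. Integer inner products were studied as a communication problem in [CLV19]. Goh and Hatami [GH26] use number fields to obtain point–line incidences of constant randomized communication cost, which is close in spirit to Section 4. The use of curves to multiply over a small field is due to [CC88]; see also [CC06].

## 2 Preliminaries

Let $\mathcal Y=\{0,\dots,k-1\}$. A sequence $S=((x_t,y_t))_{t\le T}$ is fixed before the game begins. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in\mathcal Y$, possibly at random, and observes $1[\hat y_t=y_t]$. It knows $T$ and the comparison class. Its expected number of mistakes is $\mathsf M(\mathsf{Lrn};S)$.

Let $\mathrm{err}(W;S)$ be the number of margin errors of $W\in\mathbb R^{k\times d}$ on $S$. Define
$$\mathsf{Reg}_d(k,D,T)=\inf_{\mathsf{Lrn}}\sup_S\Big[\mathsf M(\mathsf{Lrn};S)-\min_{\|W\|_F\le D}\mathrm{err}(W;S)\Big],$$
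where the instances lie in the unit ball of $\mathbb R^d$, and put $\mathsf{Reg}=\sup_d\mathsf{Reg}_d$. The regret of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is defined in the same way, with the errors of the best $h\in\mathcal H$ as the benchmark.

We use three standard facts.

- **(F1)** If $\|W\|_F\le D$ and $\mathrm{err}(W;S)=0$, then the multiclass Perceptron, given full information, makes at most $2D^2$ mistakes on $S$ [CS03].
- **(F2)** The Littlestone dimension of $\mathcal H$ is the optimal mistake bound of deterministic full-information learners on sequences consistent with $\mathcal H$ [Lit88, DSBS15].
- **(F3)** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$, by Chebyshev's inequality.

## 3 Classification with expert advice

This section proves Theorem 1.3 and then the upper bound in Theorem 1.1.

### 3.1 Exponential weights with large updates

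> **Algorithm 1.** Parameters: $0<\mu\le1/(2k)$ and $\eta=\mu\ln k$. Every expert starts with weight $1$.
>
> In round $t$:
> 1. Let $\pi_t(y)$ be the fraction of the total weight held by experts advising $y$.
> 2. Draw $\hat y_t$ from $p_t(y)=(1-k\mu)\pi_t(y)+\mu$.
> 3. If $\hat y_t$ is correct, multiply the weight of each expert advising it by $\exp(\eta/p_t(\hat y_t))$.

*Proof of Theorem 1.3.* Let $\Phi_t$ be the total weight before round $t$. Condition on the past, and write $p=p_t(y_t)$, $\pi=\pi_t(y_t)$ and $z=\eta/p$. Since $p\ge\mu$, we have $z\le\ln k$. The function $(e^z-1-z)/z^2$ increases on $(0,\infty)$, so
$$e^z-1\le z+\frac{k z^2}{\ln^2k}.$$
The weights change only when $\hat y_t=y_t$. Hence
$$\mathbb E\Big[\ln\frac{\Phi_{t+1}}{\Phi_t}\,\Big|\,\text{past}\Big]
=p\ln\big(1+\pi(e^z-1)\big)
\le\eta\pi+\frac\pi p\,k\mu^2
\le\eta(p+k\mu)+2k\mu^2.$$
The last step uses $\pi\le p+k\mu$ and $\pi\le2p$.

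Suppose that the best expert is correct $g$ times. Each of these rounds adds $\eta$ in expectation to the logarithm of its weight, so $\mathbb E\ln\Phi_{T+1}\ge\eta g$. Sum over $t$ and use $\Phi_1=N$ to get
$$g-\sum_t\mathbb E\,p_t(y_t)\le\frac{\log_kN}{\mu}+k\mu T\Big(1+\frac2{\ln k}\Big)\le\frac{\log_kN}\mu+3k\mu T.$$
The left side is the regret. Take $\mu=\sqrt{\log_k(N)/(3kT)}$. If this value exceeds $1/(2k)$, the claimed bound equals $6k\mu T>T$ and holds for any learner. ∎

### 3.2 From mistake bounds to regret

**Lemma 3.1.** *Let $\mathcal A$ be a deterministic full-information learner and let $1\le L\le T$ be an integer. There is a bandit learner with the following guarantee. If $J\subseteq[T]$ and $\mathcal A$ makes at most $L$ mistakes on every subsequence of $((x_t,y_t))_{t\in J}$, then*
$$\mathsf M(\mathsf{Lrn};S)\le T-|J|+2\sqrt{3kTL\log_k(ekT/L)}.$$

*Proof.* Create an expert for each $I\subseteq[T]$ with $|I|\le L$ and each $z\in\mathcal Y^I$. In a round $t\in I$ it advises $z_t$. In any other round it advises the prediction of $\mathcal A$ on $x_t$ after the history $((x_i,z_i))_{i\in I,\,i<t}$. There are at most $(ekT/L)^L$ experts.

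Scan $J$ in increasing order, starting from $I=\emptyset$. Whenever $\mathcal A$, given the examples in $I$, errs on $(x_t,y_t)$, add $t$ to $I$ and set $z_t=y_t$. Then $\mathcal A$ errs on every example of the subsequence indexed by $I$, so $|I|\le L$. The expert $(I,z)$ is correct throughout $J$. Apply Theorem 1.3. ∎

*Proof of the upper bound in Theorem 1.1.* Let $\mathcal A$ be the Perceptron and let $L=\lfloor2D^2\rfloor$, so that $D^2\le L\le T$. Let $J$ consist of the rounds in which the best matrix makes no margin error. By (F1), Lemma 3.1 applies. Since $e\le k\le T/D^2$, we have $\log_k(ekT/L)\le3\log_k(T/D^2)$. The regret is therefore at most
$$2\sqrt{18D^2kT\log_k(T/D^2)}\le9D\sqrt{kT\log_k(T/D^2)}.\qquad\blacksquare$$

## 4 Incidences with constant margin

We construct a relation $\sim$ between a finite set $\mathcal S$ of *points* and a finite set $\Omega$ of *keys*. Write $\Omega(s)=\{\omega:s\sim\omega\}$, and fix the constants
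$$q=121,\qquad m=450,\qquad Q_0=q^{45},\qquad C_0=q^m.$$

**Proposition 4.1.** *For every real $Q\ge2$ there are such a relation and a number $\rho\in[1/Q,2/Q]$ with the following properties.*

1. *Every point is related to exactly a $\rho$ fraction of the keys, and every key to exactly a $\rho$ fraction of the points.*
2. *There are vectors $\xi(s),\zeta(\omega)$ of dimension $O(\log Q)$ with $\|\xi(s)\|=1$ and $\|\zeta(\omega)\|^2\le C_0$. The inner product $\langle\zeta(\omega),\xi(s)\rangle$ equals $1$ if $s\sim\omega$ and is at most $1/2$ otherwise.*
3. *If $Q\ge Q_0$, then $|\mathcal S|\ge Q^5$, and $|\Omega(s)\cap\Omega(\tilde s)|\le Q^{-1/90}\rho|\Omega|$ for all $s\ne \tilde s$.*

The norm bound in Item 2 does not depend on $Q$. This comes from the next lemma, whose proof is in Section 4.1.

**Lemma 4.2.** *For every integer $r\ge1$ there are an integral domain $R\supseteq\mathbb F_q$, $\mathbb F_q$-subspaces $U\subseteq V\subseteq R$, and $\mathbb F_q$-algebra homomorphisms $\phi_1,\dots,\phi_J:R\to\mathbb F_q$ with $1\le J\le88r$, such that:*

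- *$\dim U=r$, $\dim V\le45r$, and $uu'\in V$ for all $u,u'\in U$;*
- *every nonzero $f\in V$ satisfies $\phi_j(f)=0$ for at most $J/2$ indices $j$.*

*Proof of Proposition 4.1.* If $Q<Q_0$, take equality on a set of size $\lfloor Q\rfloor$ and use standard basis vectors. The dimension is at most the constant $Q_0$.

Now let $Q\ge Q_0$ and $r=\lfloor(\log_qQ)/45\rfloor\ge1$. Then $q^{45r}\le Q\le q^{90r}$. Apply Lemma 4.2, and note that $|V|\le Q\le|U|^m$. Choose any $Z\subseteq U^m$ of size $\lfloor Q/|V|\rfloor$. Its only purpose is to adjust the density.

Let $\mathcal S=\Omega=U^m\times V\times Z$. For a key $\omega=(w,v,z)$ and a point $s=(u,v',z')$, declare
$$s\sim\omega\iff z'=z\ \text{ and }\ v'=v+\sum_{i=1}^mw_iu_i. \tag{1}$$

*Item 1.* The sum in (1) lies in $V$. Given $s$, each $w\in U^m$ extends to exactly one related key. Given $\omega$, each $u\in U^m$ extends to exactly one related point. Hence $\rho=1/(|V||Z|)\in[1/Q,2/Q]$.

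*Item 2.* Apply $\phi_j$ to tuples coordinatewise, so that $\phi_j(s)$ and $\phi_j(\omega)$ lie in $\Sigma=\mathbb F_q^m\times\mathbb F_q\times\mathbb F_q^m$. Define $\sim$ on $\Sigma$ by the same equations (1). Index coordinates by $(j,\sigma)\in[J]\times\Sigma$, and put
$$\xi(s)_{j,\sigma}=\frac{1[\sigma=\phi_j(s)]}{\sqrt J},\qquad
\zeta(\omega)_{j,\sigma}=\frac{1[\sigma\sim\phi_j(\omega)]}{\sqrt J}.$$
The dimension is $J|\Sigma|=O(\log Q)$. We have $\|\xi(s)\|=1$ and $\|\zeta(\omega)\|^2=q^m$. The inner product is the fraction of indices $j$ with $\phi_j(s)\sim\phi_j(\omega)$.

If $s\sim\omega$, every index qualifies, because $\phi_j$ is a homomorphism. Otherwise, either some $z_i'-z_i$ or $v'-v-\sum_iw_iu_i$ is a nonzero element of $V$. Every qualifying $\phi_j$ sends that element to zero, so at most half of the indices qualify.

*Item 3.* We have $|\mathcal S|\ge|U|^m=q^{450r}\ge Q^5$. Let $s=(u,v',z')$ and $\tilde s=(\tilde u,\tilde v',\tilde z')$ be distinct. If $u=\tilde u$, no key is related to both. Otherwise, a key related to both satisfies
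$$\sum_iw_i(u_i-\tilde u_i)=v'-\tilde v'.$$
Pick $i$ with $u_i\ne\tilde u_i$. Since $R$ has no zero divisors, the other coordinates of $w$ allow at most one value of $w_i$. The keys in $\Omega(s)$ correspond bijectively to $w\in U^m$. So at most a fraction $1/|U|=q^{-r}\le Q^{-1/90}$ of them lie in $\Omega(\tilde s)$. ∎

### 4.1 Proof of the coding lemma

We rely on the following theorem of Garcia and Stichtenoth.

**Theorem 4.3 ([GS96]).** *For every prime power $\ell$ and every $i\ge1$, there is an algebraic function field in one variable with full constant field $\mathbb F_{\ell^2}$, genus at most $\ell^i$, and at least $(\ell-1)\ell^i$ rational places.*

We also need some textbook facts [Sti09, Chapter 1]. For a rational place $P$ and an integer $n\ge0$, let $\mathcal L(nP)$ be the space of functions with pole order at most $n$ at $P$ and no other pole. Its dimension is at least $n+1-\text{genus}$ and at most $n+1$. Each of its nonzero elements has at most $n$ zeros.

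*Proof of Lemma 4.2.* Take $\ell=11$. Let $g=11^i$, where $i\ge1$ is minimal with $11^i\ge r$. Then $r\le g\le11r$. Theorem 4.3 gives a function field over $\mathbb F_q$ of genus at most $g$, with distinct rational places $P_0,P_1,\dots,P_J$, where $J=8g$.

Let $R$ be the ring of functions with no pole outside $P_0$, and let $\phi_j$ be evaluation at $P_j$. The space $\mathcal L(2gP_0)$ has dimension at least $g+1$, so it has a subspace $U$ of dimension $r$. Put $V=\mathcal L(4gP_0)$. Then $V$ contains $U$ and all products of two elements of $U$, and $\dim V\le4g+1\le45r$. A nonzero element of $V$ has at most $4g=J/2$ zeros. ∎

## 5 The cost of searching

Put $K=k-1$ and $A=\{1,\dots,K\}$. Fix sets $\Omega_1,\dots,\Omega_n\subseteq\Omega$, each of size $\rho|\Omega|>0$.

In the *search game*, a hidden pair $\theta=(a,\omega)$ is uniform on $A\times\Omega$. Round $t$ is *active* if $\omega\in\Omega_t$. Given $\theta$, the labels are independent, with
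$$y_t=\begin{cases}0&\text{with probability }2/5,\\ a&\text{with probability }3/5,\text{ if the round is active},\\ \text{a uniform element of }A&\text{with probability }3/5,\text{ if it is inactive}.\end{cases}\tag{2}$$
The learner receives bandit feedback. A *probe* is a prediction in $A$. A *hit* is a prediction of $a$ in an active round.

**Lemma 5.1.** *Let $b\ge1$ be an integer. If $b\ge2$, assume that $|\Omega_i\cap\Omega_t|\le\delta\rho|\Omega|$ for all $i\ne t$, where*
$$2\delta(b+1)k^{2b+2}\ln(nk)\le1.\tag{3}$$
*Then a deterministic strategy that never makes more than $bK/(24\rho)$ probes scores $b$ or more hits with probability at most $1/4$.*

*Proof.* Let $\mathbb P_0$ be the law of the feedback when every round is inactive, and let $\mathbb E_0$ denote expectation under it. Every feedback sequence has positive probability under $\mathbb P_0$. Call a quantity indexed by $t$ *predictable* if it is determined by the feedback before round $t$. In particular, $\hat y_t$ is predictable.

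**Charges.** For each possible $\theta=(a,\omega)$, define the predictable charge
$$c_t(\theta)=\begin{cases}0&\text{if }\hat y_t=0\text{ or }\omega\notin\Omega_t,\\1&\text{if }\hat y_t=a\text{ and }\omega\in\Omega_t,\\1/K&\text{otherwise}.\end{cases}$$
Let $\ell_t(\theta)$ be the conditional probability of the $t$-th feedback bit under $\theta$, divided by its conditional probability under $\mathbb P_0$. It has conditional mean $1$ under $\mathbb P_0$. With $\nu=3/(5K)\le3/10$, there are three cases.

- If $c_t=0$, then $\ell_t=1$.
- If $c_t=1$, then $\ell_t$ is either $K$ or $\frac{2/5}{1-\nu}\le1$.
- If $c_t=1/K$, then $\ell_t$ is either $0$ or $\frac1{1-\nu}\le1+\frac1K\le e^{1/K}$.

In all cases,
$$\ell_t\le k^{c_t}\qquad\text{and}\qquad|\ell_t-1|\le kc_t.\tag{4}$$

**Stopping.** Define
$$I_t(\theta)=1\Big[\sum_{i<t}c_i(\theta)<b\Big],\qquad
\Gamma(\theta)=\sum_{t\le n}I_tc_t,\qquad
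\Lambda_t(\theta)=\prod_{i\le t}\big(1+I_i(\ell_i-1)\big).$$
The indicators $I_t$ are predictable and non-increasing. We always have $\Gamma\le b+1$, and $\Gamma\ge b$ if there are at least $b$ hits. When $I_t=1$, the variable $\Lambda_{t-1}$ is the likelihood ratio of the first $t-1$ feedback bits, and it is at most $k^b$ by (4).

Let
$$Y=\max_{t\le n,\ a\in A}\ \frac1{|\Omega_t|}\sum_{\omega\in\Omega_t}I_t(a,\omega)\,\Lambda_{t-1}(a,\omega).$$
In a round with a probe, $\sum_{a\in A}c_t(a,\omega)\le2$ for $\omega\in\Omega_t$. All other charges vanish. Since $I_tc_t$ is predictable, a change of measure shows that in the search game
$$\mathbb E\,\Gamma(\theta)
=\mathbb E_0\sum_{t}\frac1{K|\Omega|}\sum_{a,\omega}\Lambda_{t-1}I_tc_t
\le\frac{bK}{24\rho}\cdot\frac{2\rho}K\cdot\mathbb E_0Y
=\frac b{12}\,\mathbb E_0Y.$$
By Markov's inequality, it suffices to prove $\mathbb E_0Y\le3$.

**Case $b=1$.** If $I_t=1$, no earlier charge equals $1$. Hence $\Lambda_{t-1}\le\exp(\sum_{i<t}c_i)<e$, and so $Y\le3$.

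**Case $b\ge2$.** Fix $t$ and $a$. For $0\le i<t$, put
$$X_i=\frac1{|\Omega_t|}\sum_{\omega\in\Omega_t}\Lambda_i(a,\omega).$$
This is a $\mathbb P_0$-martingale with $X_0=1$. By (4), the increment $|X_i-X_{i-1}|$ is at most the predictable quantity
$$\beta_i=\frac{k^{b+1}}{|\Omega_t|}\sum_{\omega\in\Omega_t}I_i(a,\omega)\,c_i(a,\omega).$$
Only keys in $\Omega_i\cap\Omega_t$ contribute, so $\beta_i\le\delta k^{b+1}$. Since $\Gamma\le b+1$, we also have $\sum_{i<t}\beta_i\le(b+1)k^{b+1}$. On every feedback sequence, therefore,
$$\sum_{i<t}\beta_i^2\le\sigma^2:=\delta(b+1)k^{2b+2}.$$

By Hoeffding's lemma, $\exp\big(\lambda(X_i-1)-\frac{\lambda^2}2\sum_{j\le i}\beta_j^2\big)$ is a supermartingale for every $\lambda>0$. It follows that $\mathbb E_0e^{\lambda(X_{t-1}-1)}\le e^{\lambda^2\sigma^2/2}$.

The variable $Y$ is at most the largest $X_{t-1}$ over the at most $nk$ pairs $(t,a)$. Jensen's inequality gives $\mathbb E_0Y\le1+\ln(nk)/\lambda+\lambda\sigma^2/2$. Optimizing $\lambda$ and using (3),
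$$\mathbb E_0Y\le1+\sigma\sqrt{2\ln(nk)}\le2.\qquad\blacksquare$$

## 6 The lower bound

Set $D_0=\sqrt{42C_0}$. The following theorem completes the proof of Theorem 1.1.

**Theorem 6.1.** *Let $k\ge3$, $D\ge D_0$ and $\tau=T/D^2\ge k$. For some $d=O(D^2\log\tau)$, there are a finite set $\mathcal X$ of unit vectors in $\mathbb R^d$ and a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ such that:*

1. *For each $h\in\mathcal H$, some matrix with $\|W\|_F\le D$ makes no margin error on any $(x,h(x))$ with $x\in\mathcal X$.*
2. *For every bandit learner, there are $h\in\mathcal H$ and a distribution on $\mathcal X\times\mathcal Y$ for which, on $T$ i.i.d. examples, the learner makes in expectation $\Omega(D\sqrt{kT\log_k\tau})$ more mistakes than $h$.*

### 6.1 Proof of Theorem 6.1

**Parameters.** Define
$$M=\Big\lfloor\frac{D^2}{D_0^2}\Big\rfloor,\qquad
n=\Big\lfloor\frac T{2M}\Big\rfloor,\qquad
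b=\max\Big\{1,\Big\lfloor\frac{\log_kn}{2000}\Big\rfloor\Big\},\qquad
Q=\sqrt{\frac n{kb}},$$
and let $G=\sqrt{nkb}=kbQ=n/Q$. Since $D_0\geq 2000$, and $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
$$M\ge\frac{D^2}{2D_0^2},\qquad Mn\ge\frac T4,\qquad10^6\tau\le n\le D_0^2\tau,\qquad b\ge\frac{\log_k\tau}{4000}.\tag{5}$$

If $b=1$, then $Q\ge1000$ by (5).

If $b\ge2$, then $k^{2000b}\le n<k^{2000(b+1)}$. As $kb\le k^{2b}\le n^{0.001}$, we get $Q\ge n^{0.45}\ge k^{900b}\ge Q_0$. Thus $\delta:=Q^{-1/90}\le k^{-10b}$. Moreover,
$$2(b+1)\le k^b,\qquad k^{2b+2}\le k^{3b},\qquad\ln(nk)\le4000\,b\ln k\le k^{4b}\cdot k^b.$$
The product of these three bounds is $k^{9b}$, so (3) holds.

In both cases $Q\ge1000$, and therefore $G\ge3000b$.

**The classifiers.** Take the relation of Proposition 4.1 for this $Q$, and use $M$ orthogonal blocks of coordinates. For $j\in[M]$ and $s\in\mathcal S$, let $x(j,s)$ equal $(\xi(s),1)/\sqrt2$ in block $j$ and zero elsewhere. These unit vectors form $\mathcal X$. The dimension is $O(M\log Q)=O(D^2\log\tau)$.

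Given pairs $\theta_j=(a_j,\omega_j)\in A\times\Omega$ for $j\in[M]$, let $h(x(j,s))$ be $a_j$ if $s\sim\omega_j$, and $0$ otherwise. Let $\mathcal H$ consist of all these functions.

To realize $h$, define $W$ on block $j$ as follows. Row $0$ is $\sqrt2\,(0,1)$, row $a_j$ is $\sqrt2\,(4\zeta(\omega_j),-2)$, and the other rows vanish. On $x(j,s)$, label $0$ then scores $1$. Label $a_j$ scores $2$ if $s\sim\omega_j$, and at most $0$ otherwise. All other labels score $0$. So the label given by $h$ always wins with margin at least $1$. Finally, $\|W\|_F^2\le M(32C_0+10)\le D^2$. This proves Item 1.

**The distribution.** Draw $\theta_1,\dots,\theta_M$ independently and uniformly. In each round, draw $(j,s)$ uniformly and present $x(j,s)$. Draw the label by (2) with $a=a_j$, where the round is active if $s\sim\omega_j$. Given the $\theta_j$, the examples are i.i.d.

Call round $t$ a *deviation* if $\hat y_t\ne h(x_t)$. By (2), the label $h(x_t)$ is more likely than any other label by at least $1/10$. Hence
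$$\mathbb E[\text{mistakes of the learner}-\text{mistakes of }h]\ge\tfrac1{10}\,\mathbb E[\text{deviations}].\tag{6}$$

**Deviations in one block.** Fix $j$, and let $B=\lfloor bK/(24\rho)\rfloor$. From $\rho\le2/Q$ and $K\ge2k/3$ we get $B\ge\lfloor G/72\rfloor\ge G/100$. Consider four events.

- **(E1)** Block $j$ occurs at least $n$ times. Call its first $n$ occurrences the *initial rounds*.
- **(E2)** Either $b=1$, or the points of the initial rounds are distinct.
- **(E3)** At least $G/2$ initial rounds are active.
- **(E4)** There are fewer than $b$ hits among the first $B$ probes in the initial rounds. If there are fewer than $B$ probes, all of them are counted.

By (F3), event (E1) fails with probability at most $2/n\le1/16$. Condition on a sequence of block indices satisfying (E1). The points $s_1,\dots,s_n$ of the initial rounds are then uniform and independent, of each other and of $\theta_j$.

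If $b\ge2$, then $|\mathcal S|\ge Q^5\ge n^{2.25}$, so (E2) fails with probability at most $n^2/(2|\mathcal S|)\le1/16$. The number of active initial rounds is binomial with mean $\rho n\ge G$, so (E3) fails with probability at most $4/G\le1/16$.

For (E4), condition on all block indices and points, on the learner's random bits, and on the hidden pairs and labels of the other blocks. Suppose that (E1) and (E2) hold. The pair $\theta_j$ is still uniform, and in the initial rounds the learner is a deterministic strategy for the search game with sets $\Omega(s_1),\dots,\Omega(s_n)$. When $b\ge2$, these sets satisfy the overlap condition by Proposition 4.1(3). Apply Lemma 5.1 to the strategy that follows the learner through its $B$-th probe and predicts $0$ afterwards. It shows that (E4) fails with conditional probability at most $1/4$.

All four events therefore hold with probability at least $1/2$. Suppose that they do. If the learner makes at least $B$ probes in the initial rounds, then at least $B-b$ of them are not hits, and each of these is a deviation. Otherwise it has fewer than $b$ hits in all the initial rounds, so at least $G/2-b$ active rounds are deviations. Either way, block $j$ contains at least
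$$\frac G{100}-\frac G{3000}\ge\frac G{200}$$
deviations.

**Conclusion.** Sum over the blocks and use (5) and (6). The expected excess number of mistakes is at least
$$\frac{MG}{4000}=\frac{\sqrt{M\cdot Mn\cdot kb}}{4000}\ge\frac{D\sqrt{kT\log_k\tau}}{8\cdot10^5\,D_0}.$$
Some fixed choice of $\theta_1,\dots,\theta_M$ achieves at least this average. ∎

### 6.2 The role of the dimension

For fixed $k$ and $D$, the construction uses dimension $O(\log T)$. The next bound shows that regret $\Omega(\sqrt{T\log T})$ needs dimension $\Omega(\log T)$.

**Proposition 6.2.** *For $k\geq3$ and $D\ge1$, we have $\mathsf{Reg}_d(k,D,T)\le2k\sqrt{3dT\log_k(1+4D)}$.*

*Proof.* The Frobenius ball of radius $D$ has a $1/2$-net of size at most $(1+4D)^{kd}$. Moving $W$ to its nearest net point changes the difference of any two scores by at most $\sqrt2/2<1$. The net point therefore predicts correctly whenever $W$ makes no margin error. Apply Theorem 1.3 to the net. ∎

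### 6.3 Littlestone classes

*Proof of Corollary 1.2.* By (F2) and Lemma 3.1, a class of Littlestone dimension at most $L\le T$ has bandit regret at most
$$2\sqrt{3kTL\log_k(ekT/L)}.\tag{7}$$
For $T\ge kL$, this is at most $6\sqrt{kLT\log_k(T/L)}$.

For the lower bound, put $L_0=\lceil2D_0^2\rceil$ and apply Theorem 6.1 with $D^2=L/2$. By Item 1, (F1) and (F2), the resulting class has Littlestone dimension at most $L$. Item 2 gives the matching regret.

For the ratio, we use the theorem of [AB26] that a class of Littlestone dimension $L\le T$ has full-information regret $\Theta(\sqrt{LT})$. With (7), it bounds the ratio by $O(\sqrt{k\log_kT})$. If the dimension exceeds $T$, a random path in a shattered tree forces full-information regret at least $T/2$, so the ratio is at most $2$. The class above with $L=L_0$ has ratio $\Omega(\sqrt{k\log_kT})$. ∎

## 7 Open questions and future work

**Small norms.** What is the least $D$ for which the regret is not $O(\sqrt T)$? An elementary proof of Proposition 4.1 might give a far smaller constant.

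**Intermediate dimensions.** For fixed $k$ and $D\ge D_0$, our upper bounds give $O(\sqrt{T\min\{d,\log T\}})$. Is this tight when $d$ grows more slowly than $\log T$?

**Several correct labels.** In the multilabel model of [DH13], their upper bound and our lower bound match for fixed $k$ and $D\geq D_0$. The exact dependence on $k$ remains open there, since the proof of Theorem 1.3 needs a unique correct label.
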